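# How Accurate Can a Safe Dose-Finding Trial Be? The Exact Trade-off Under General Allocation Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A phase I trial must treat its participants well and must identify the tolerable doses. We determine exactly how these goals conflict, at the level of error exponents, assuming only that toxicity is monotone in dose. The setting covers single drugs and combinations. For any convex requirement on the long-run allocation of patients, which may depend on the unknown toxicity and efficacy, we give an explicit min-max formula for the best worst-case exponent of a design that can be stopped at any sample size. The value is approached by a guard that can be attached to an existing design. If that design's allocation permits the desired accuracy, the guard almost surely adds only finitely many patients. We evaluate the formula for two standard safety constraints: average toxicity and the fraction of overdosed patients. For the first, a simple escalation rule is exactly optimal, even among designs that know the sample size.

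## 1. Introduction

**Table 1: Representative guarantees for identifying the safe doses**

| Study | Toxicity model | Allocation constraint | Accuracy guarantee |
|---|---|---|---|
| Garivier et al. (2017) | monotone, one drug | none | optimal, for a random sample size |
| Shen et al. (2020) | one parameter | average toxicity | exponential upper bound on the error |
| Cheshire et al. (2021) | monotone, one drug | none | exponent within a factor of 48 |
| This paper | monotone, any number of drugs | any convex constraint | exact exponent |

A dose-finding trial can protect its participants by keeping them at doses that appear safe and effective. To confirm where the safe range ends, it must also treat patients beyond that range. Azriel et al. (2011) call this the treatment versus experimentation dilemma.

Shen et al. (2020) list four objectives for such a trial: a correct recommendation, effective treatment, safety, and a small sample. They regard a formulation guaranteeing all four as elusive. They therefore maximize efficacy under a bound on average toxicity and study the other objectives afterwards. Their SEEDA design relies on a one-parameter toxicity curve, under which low doses reveal the toxicity of high ones. The dilemma returns when that curve cannot be trusted, as is typical for drug combinations.

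This leaves a basic question: given a standard for how participants must be treated, how accurate can the trial be? When the sample size is random, such questions are answered by formulas going back to Chernoff (1959). A given sample size is harder, because errors arise on atypical data, to which an adaptive design can react.

This paper answers the question under monotonicity alone. We assign an explicit value $V(p,\omega)$ to each toxicity curve $p$ and allocation $\omega$. If the allocation must lie in a set $\Omega(p,q)$, where $q$ is the efficacy curve, the best error exponent is

$$\inf_{(p,q)}\ \max_{\omega\in\Omega(p,q)}V(p,\omega).$$

We then solve this expression for both safety formulations of Shen et al., and for all four objectives together.

## 2. Model and problem formulation

### 2.1 The dose-finding model

The doses form a partially ordered set $\mathcal K$ with $K\ge2$ elements and a lowest element. Its *width* $w$ is the largest number of pairwise incomparable doses. A single drug has $w=1$, and a $J\times J'$ grid has $w=\min(J,J')$.

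Patient $t$ receives dose $I(t)$ and has independent outcomes $X_t\sim\mathrm{Ber}(q_{I(t)})$ for efficacy and $Y_t\sim\mathrm{Ber}(p_{I(t)})$ for toxicity. Let $N_k(t)$ count the first $t$ patients who received dose $k$, and let $\hat p_k(t)$ be their toxicity frequency.

Fix a toxicity threshold $\theta\in(0,1)$. A *scenario* is a pair $(p,q)$ in which $p$ is nondecreasing with values in $(0,1)\setminus\{\theta\}$, and $q$ lies in an arbitrary given nonempty set $\mathcal Q\subseteq[0,1]^K$.

The safe set $A(p)=\{k:p_k<\theta\}$ is a *down-set*: it contains every dose below any of its members. Identifying it means finding the maximum tolerated dose (MTD) of one drug, or the MTD contour of a combination.

For a down-set $A$, let $\partial^-A$ be its maximal elements and $\partial^+A$ the minimal elements of its complement. The doses in $\partial A=\partial^-A\cup\partial^+A$ are its *corners*. *Flipping* a corner, that is, moving it into or out of $A$, gives another down-set.

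### 2.2 Problem formulation

A *design* assigns doses adaptively, possibly at random, and recommends a down-set after every patient. Unless stated otherwise, it is not told the final sample size.

- **Recommendation and sample size.** Let $\mathrm{kl}$ be the Bernoulli divergence. Fix $D>0$ and define $\theta_-<\theta<\theta_+$ by $\mathrm{kl}(\theta,\theta_\pm)=D$. Let $\mathcal P_D$ be the curves with no value in $(\theta_-,\theta_+)$. Write $\mathrm{err}_n$ for the supremum, over $\mathcal P_D\times\mathcal Q$, of the probability that the $n$-th recommendation differs from $A(p)$. The design's *exponent* is $\liminf_n-\frac1n\log\mathrm{err}_n$. With exponent $E$, about $\log(1/\delta)/E$ patients suffice for a small error probability $\delta$.

- **Treatment and safety.** A *requirement* $\Omega$ assigns to each scenario a nonempty convex set $\Omega(p,q)$ of probability vectors on $\mathcal K$. We assume that its graph is closed relative to the set of scenarios. A design *complies* if, in every scenario, the distance from $N(n)/n$ to $\Omega(p,q)$ tends to zero almost surely.

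The objectives of Shen et al. correspond to the following requirements, each imposed whenever some dose is safe:

$$\begin{aligned}
&\text{average toxicity:}&&\textstyle\sum_k\omega_k h_\gamma(p_k)\le0,\quad h_\gamma(x)=(x-\theta)_+-\gamma(\theta-x)_+;\\
&\text{overdose fraction:}&&\textstyle\sum_{k\notin A(p)}\omega_k\le\alpha;\\
&\text{effective treatment:}&&\textstyle\sum_k\omega_kq_k\ge q^*:=\max_{k\in A(p)}q_k.
\end{aligned}$$

For $\gamma=1$, the first says that average toxicity is at most $\theta$. Smaller $\gamma$ gives less credit for safe doses.

Our problem is to find $E^*(\Omega)$, the supremum of the exponents of complying designs.

## 3. The Balance and Guard algorithms

### 3.1 Algorithm description

Let $\ell(x)=\log\frac{x}{1-x}$ and $\eta=\ell(\theta_+)-\ell(\theta_-)$. For $E\in[0,D]$, let $x_-\le\theta\le x_+$ solve $\mathrm{kl}(\theta,x_\pm)=D-E$, and put

$$a_\pm(E)=|\ell(\theta_\pm)-\ell(x_\pm)|,\qquad b_\pm(E)=|\ell(\theta_\pm)-\ell(x_\mp)|.$$

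As $E$ runs from $0$ to $D$, $a_\pm$ increases, $b_\pm$ decreases, and $a_\pm/b_\pm$ rises from $0$ to $1$. Define

$$\kappa(x)=\min_{v\notin(\theta_-,\theta_+)}\mathrm{kl}(x,v),\qquad \lambda_E(x)=\mathrm{kl}(x,\theta_s)-\kappa(x)+b_s(E)\,|x-\theta|,$$

where $s$ is the sign of $x-\theta$ and $\lambda_E(\theta)=0$. The *value* of an allocation is defined by

$$F_E(p,\omega)=\sum_k\omega_k\kappa(p_k)+\min_{j\in\partial A(p)}\omega_j\lambda_E(p_j),\tag{1}$$

$$V(p,\omega)=\max\{E\in[0,D]:F_E(p,\omega)\ge E\}.$$

The first term of (1) measures how unlikely it is that a curve in $\mathcal P_D$ produces data resembling $p$. The second is the extra cost of a later run of outcomes that cancels the evidence at one corner.

Given a down-set $A$, the *margin* $G_k^A$ is the sum over the patients at dose $k$ of $\theta-Y$ if $k\in A$, and of $Y-\theta$ otherwise. Let $(a_k^A,b_k^A)$ equal $(a_-,b_-)$ if $k\in A$, and $(a_+,b_+)$ otherwise. Let $\bar E$ be the largest $E$ such that

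$$\sum_{k\in\partial A}a_k^A/b_k^A\le1\quad\text{for every down-set }A.\tag{2}$$

Some down-set has at least two corners, so $0<\bar E<D$.

> **Algorithm 1: Balance**
>
> **Input:** an initial down-set $A$, and weights $c_k^{A'}>0$ for all down-sets $A'$ and their corners $k$. All margins start at zero.
>
> 1. Treat the next patient at a corner $k\in\partial A$ that minimizes $c_k^AG_k^A$.
> 2. If now $G_k^A<0$, flip $k$. Return to step 1.
>
> **Output at any time:** the current set $A$.

The second algorithm monitors an empirical version of (1). Let $\hat A_t$ be a down-set maximizing $\sum_{k\in A}N_k(t)(\theta-\hat p_k(t))$. Its corners have nonnegative margins. Put

$$\Phi_t=\sum_kN_k(t)\,\kappa(\hat p_k(t))+\min_{j\in\partial\hat A_t}N_j(t)\,\lambda_E(\hat p_j(t)),$$

where terms with $N_k(t)=0$ are zero. Below, $t$ is always the current number of patients.

> **Algorithm 2: Guard**
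>
> **Input:** a base design, which sees only its own patients; $E\in(0,\bar E]$; $\varepsilon>0$.
>
> 1. Save $A=\hat A_t$ and, for $j\in\partial A$, the values $g_j=G_j^A$ and $y_j=N_j\lambda_E(\hat p_j)$.
> 2. Let the base design treat one patient. If $\Phi_t\ge(E-2\varepsilon)t$, return to step 1.
> 3. Otherwise run the following *repair*. End it and return to step 1 as soon as $\Phi_t\ge(E-\varepsilon)t$.
>    - *Stage 1.* Let $u_j$ be the margin of $j$ with respect to $A$, computed from this repair's patients only. While $g_j+u_j>0$ for all $j\in\partial A$, treat at a corner minimizing $y_j+b_j^Au_j$.
>    - *Stage 2.* Start Balance afresh from $A$, with weights $c=b$.
>
> **Output at any time:** the repair's current set during a repair, and $\hat A_t$ otherwise.

### 3.2 Performance analysis

All proofs appear in the supplementary material. Write $L_n=K(n+1)^3$.

#### 3.2.1 Recommendation accuracy

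We first analyze Balance. Let $\omega^c(p)$ be the allocation on $\partial A(p)$ that equalizes $c_k^{A(p)}\omega_k|p_k-\theta|$.

**Lemma 1.** *Let $E\in(0,D)$, and suppose that for every down-set $A$,*

$$\sum_{k\in\partial A}a_k^A/c_k^A\le\min_{j\in\partial A}b_j^A/c_j^A.\tag{3}$$

*Then, from any initial set, Balance has $\mathrm{err}_n\le L_n^{3K}e^{K\eta-nE}$. In every scenario, $N(n)/n\to\omega^c(p)$ almost surely, and $V(p,\omega^c(p))\ge E$.*

Next we show that accuracy restricts a design's allocation in every scenario, including those outside $\mathcal P_D$.

**Theorem 1.** *If a design has exponent greater than $E\in(0,D)$, then in every scenario, almost surely, $V(p,N(t)/t)\ge E$ for all large $t$.*

Guard supplies the converse. Call a design *$E$-sufficient* in a scenario if, almost surely,

$$F_E\big(p,N(t)-N(s)\big)\ge E(t-s)-o(t)\quad\text{uniformly in }s\le t.$$

This holds whenever $N(t)/t$ converges to a limit $\omega$ with $V(p,\omega)\ge E$.

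**Theorem 2.** *For every base design, Guard satisfies*

$$\mathrm{err}_n\le L_n^{6K}\exp\big(2K\eta+D-(E-2\varepsilon)n\big).$$

*In every scenario where the base design is $E$-sufficient, almost surely only finitely many patients are treated in repairs.*

Together, these give the main result.

**Theorem 3.** *For every requirement $\Omega$,*

$$\boxed{\,E^*(\Omega)=\inf_{(p,q)}\ \max_{\omega\in\Omega(p,q)}V(p,\omega)\,}$$

*where the infimum is over all scenarios. If $\Omega$ allows every allocation, the value is $\bar E$.*

#### 3.2.2 Safety constraints

We now evaluate the formula, starting with average toxicity.

**Theorem 4.** *Let $\theta\le1/2$ and $\gamma\in(0,1]$. Under the average toxicity requirement, $E^*$ is the unique solution $E_\gamma\in(0,D)$ of*

$$w\big(a_+(E)+a_-(E)/\gamma\big)=b_+(E).\tag{4}$$

*Moreover:*

1. *Balance, started at $\emptyset$, complies and has exponent $E_\gamma$ if it uses weight $1$ on $\partial^+A$ and weight $1/\mu_A$ on $\partial^-A$, where $\mu_A=\max\{1,\ |\partial^+A|/(\gamma|\partial^-A|)\}$.*
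2. *If $p\in\mathcal P_D$ has a safe dose, then with probability at least $1-\delta$ this design satisfies*
$$\sum_{s\le t}Y_s\le\theta t+K\Big(1+\frac{\log(Kn/\delta)}{\eta}\Big)\quad\text{for all }t\le n.$$
3. *Knowing $n$ does not help. Consider designs indexed by $n$ such that $\frac1n\max_{0\le t\le n}\sum_{s\le t}h_\gamma(p_{I(s)})\to0$ in probability in every scenario with a safe dose. Then $\mathrm{err}_n\ge e^{-nE_\gamma-o(n)}$.*

These weights involve neither $D$ nor $n$, so one design is optimal for all $D$ at once. It never skips a dose. For one drug and $\gamma=1$, the rule is: *of the two doses on either side of the estimated boundary, use the one whose toxicity count is closer to $\theta$ times its number of patients.*

The constraint of Shen et al., $\mathbb P(\sum_{t\le n}Y_t\le\theta n)\ge1-\delta$, can also be met exactly on the curves in part 2. First treat $O_{\theta,D}(K\log(Kn/\delta))$ patients at the lowest dose and ignore their outcomes. By Hoeffding's inequality, they offset the excess in part 2. The exponent is unchanged.

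**Theorem 5.** *Let $\alpha\in(0,1]$. Under the overdose fraction requirement, $E^*=\min\{\bar E,E^\alpha\}$, where*

$$E^\alpha=\max\{E\in[0,\alpha D]:\ w\,a_+(E/\alpha)\le b_+(E)\}.$$

*For a single drug, $E^*=\min\{\bar E,\alpha D\}$.*

In particular, a design that always overdoses a vanishing fraction of its patients has exponent zero. The combination stated for SEEDA, boundedly many unsafe allocations together with exponential accuracy, is therefore impossible under monotonicity alone.

#### 3.2.3 Cumulative efficacy

Theorem 3 covers efficacy requirements for any $\mathcal Q$. For one drug with nondecreasing efficacy, all four objectives can be resolved explicitly.

**Corollary 1.** *Consider a single drug with $\theta\le1/2$, and let every $q\in\mathcal Q$ be nondecreasing. If all three requirements of Section 2.2 are imposed, with $\alpha,\gamma\in(0,1]$, then*

$$E^*=\min\{\alpha D,\ E_\gamma\}.$$

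*For the design of Theorem 4, the efficacy regret $nq^*-\mathbb E\sum_{t\le n}q_{I(t)}$ is bounded above in $n$ in every scenario with a safe dose.*

## 4. Extension to the increase-then-plateau efficacy model

When efficacy reaches a plateau, the dose of interest may lie below the MTD. Consider one drug and nondecreasing efficacy curves with values in $(0,1)\setminus\{\theta'\}$, where $\theta'$ is a prespecified efficacy threshold.

The trial must now report both $A(p)$ and the ineffective set $A'(q)=\{k:q_k<\theta'\}$. These determine the lowest safe and effective dose. If $\theta'$ lies between the plateau and the preceding efficacy level, they also determine the target of SEEDA-Plateau, which is the smaller of the MTD and the first plateau dose.

Measure the error over scenarios with $\mathrm{kl}(\theta,p_k)\ge D$ and $\mathrm{kl}(\theta',q_k)\ge D$ for all $k$. Define $\kappa'$ and $\lambda'_E$ using $\theta'$. Define $V(p,q,\omega)$ as before, with (1) replaced by

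$$\sum_k\omega_k\big(\kappa(p_k)+\kappa'(q_k)\big)+\min\Big\{\min_{j\in\partial A(p)}\omega_j\lambda_E(p_j),\ \min_{j\in\partial A'(q)}\omega_j\lambda'_E(q_j)\Big\}.$$

**Theorem 6.** *If $K\ge4$, the optimal exponent for reporting both sets under a requirement $\Omega$ is $\inf_{(p,q)}\max_{\omega\in\Omega(p,q)}V(p,q,\omega)$.*

## 5. Numerical illustration

If every patient could be tried at every dose, thresholding the observed frequencies would give exponent $D$. So $E^*/D$ is an efficiency, in the spirit of the benchmark of O'Quigley et al. (2002).

As $D\to0$, both $a_\pm/\eta$ approach $\frac12(1-\sqrt{1-E/D})$ and both $b_\pm/\eta$ approach $\frac12(1+\sqrt{1-E/D})$. Equation (4) then gives

$$\frac{E_\gamma}{D}\to\frac{4m}{(m+1)^2},\qquad m=w\Big(1+\frac1\gamma\Big).$$

**Table 2: Limiting optimal efficiency, computed from Theorems 4 and 5**

| Width | $\gamma=1$ | $\gamma=1/2$ | $\gamma=1/4$ | $\alpha=0.2$ |
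|---|---|---|---|---|
| 1 | 0.889 | 0.750 | 0.556 | 0.200 |
| 2 | 0.640 | 0.490 | 0.331 | 0.199 |
| 3 | 0.490 | 0.360 | 0.234 | 0.174 |

The two notions of safety have very different prices. For one drug, holding average toxicity to $\theta$ takes $9/8$ times the benchmark sample size. Limiting overdoses to one patient in five takes five times that size.

## 6. Related works

Standard phase I methods include the continual reassessment method (O'Quigley et al., 1990), interval designs (Liu and Yuan, 2015), and contour designs for combinations (Mander and Sweeting, 2015). Aziz et al. (2021) and Shen et al. (2020) use bandit methods. Azriel et al. (2011) show that no design settles on the MTD almost surely for all increasing curves. Theorem 3 quantifies the underlying conflict on the exponential scale.

The closest accuracy result is that of Cheshire et al. (2021). For monotone means with gap $\Delta$ and $\sigma^2$-sub-Gaussian noise, they place the exponent between $\Delta^2/(48\sigma^2)$ and $\Delta^2/\sigma^2$, without allocation constraints. Their prefactor depends on $K$ much more mildly than ours. Gretta and Price (2023) obtain sharp constants as $K$ grows. Sampling the least resolved arm, as Balance does, is the idea behind the algorithm of Locatelli et al. (2016), which uses a different index.

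For random sample sizes, optimal allocation formulas and their tracking are due to Chernoff (1959) and Garivier and Kaufmann (2016). For fixed sample sizes, Nitinawarat et al. (2013) bound the exponent of controlled multihypothesis testing. Komiyama et al. (2022) express a minimax exponent as a limit of games with increasingly many batches. Degenne (2023) and Goldberger (2026) establish limitations of fixed-budget identification. We know of no earlier exact formula under scenario-dependent allocation constraints.

Two further ideas are borrowed. The two-phase argument behind Theorem 1, which first supports one hypothesis and then reverses, adapts Berlekamp's (1964) analysis of coding with feedback. The constant $8/9$ also arises from his zero-rate exponent for a very noisy binary symmetric channel. Falling back to a default rule when a budget runs low appears in conservative bandits (Wu et al., 2016). In Guard, the budget is statistical evidence.

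## 7. Conclusions

Under monotone toxicity, the accuracy available to a dose-finding trial is an explicit function of the allocations it may use. This gives the exact price of the usual safety constraints, for one drug and for combinations.

The optimality statements are asymptotic, and our polynomial prefactors are too large to certify a trial of a few dozen patients. Outside Theorem 4, we do not determine whether knowing $n$ can improve the exponent. Section 4 needs an efficacy threshold and does not locate a plateau of unknown height.

---

# Supplementary Material

## A. Preliminaries

**Corners.** If $A\ne B$ are down-sets, some corner of $A$ lies in $A\triangle B$. Indeed, if $k\in A\setminus B$, take a maximal element of $A$ above $k$. If $k\in B\setminus A$, take a minimal element of $\mathcal K\setminus A$ below $k$.

We write $B=A(p)$ for the true safe set. A dose is *wrong* for $A$ if it lies in $A\triangle B$, and *right* otherwise.

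**The function $F_E$.** We use (1) for all nonnegative vectors $\omega$. It is concave and positively homogeneous in $\omega$, hence superadditive. It is continuous in $(p,\omega)$ because $A(p)$ is locally constant. The map $E\mapsto F_E-E$ is continuous and strictly decreasing. So $V\ge E$ is equivalent to $F_E\ge E$, and $F_E\le E$ implies $V\le E$.

**Identities.** The definitions give

$$a_\pm+b_\mp=\eta,\qquad b_+-a_+=b_--a_-=:\beta.$$

For $u,v\in(0,1)$ and $x\in[0,1]$,

$$\mathrm{kl}(x,v)-\mathrm{kl}(x,u)=\mathrm{kl}(\theta,v)-\mathrm{kl}(\theta,u)+(x-\theta)(\ell(u)-\ell(v)).\tag{5}$$

In particular, $\mathrm{kl}(x,\theta_-)-\mathrm{kl}(x,\theta_+)=\eta(x-\theta)$.

**Lemma 2.** *Let $s\in\{+,-\}$, and let $v=\theta_s$ or let $v$ lie beyond $\theta_s$, away from $\theta$. For $z\in\{a_s,b_s\}$ and all $x\in[0,1]$,*

$$\mathrm{kl}(x,v)\ge E-z\,s(x-\theta).$$

*For $v=\theta_s$, equality holds at $(z,x)=(a_s,x_s)$ and at $(z,x)=(b_s,x_{-s})$.*

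*Proof.* For $v=\theta_s$, apply (5) with $u=x_s$ or $u=x_{-s}$, and use $\mathrm{kl}(x,u)\ge0$. Now let $v$ lie beyond $\theta_s$. If $s(x-\theta_s)\le0$, then $\mathrm{kl}(x,v)\ge\mathrm{kl}(x,\theta_s)$. Otherwise the right side is at most its value at $x=\theta_s$, which is at most $\mathrm{kl}(\theta_s,\theta_s)=0$. ∎

If $x$ is on side $s$ of $\theta$, so is the minimizer defining $\kappa(x)$. Hence

$$\kappa(x)\ge E-a_s(E)|x-\theta|,\quad\text{with equality at }x=x_s(E).\tag{6}$$

**Blocks.** Generate each dose's toxicity outcomes in advance, as independent i.i.d. sequences. A *block* is a possibly empty interval among the first $n$ entries of one sequence. If a block of dose $k$ has length $l$ and mean $x$, its *cost* is $l\,\mathrm{kl}(x,p_k)$. Its *gain* is $l(\theta-x)$ if $k\in B$, and $l(x-\theta)$ otherwise. For $p\in\mathcal P_D$, Lemma 2 gives

$$\text{cost}\ \ge\ E\cdot\text{length}-z\cdot\text{gain},\qquad z\in\{a_k^B,b_k^B\}.\tag{7}$$

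**Lemma 3.** *The probability that some $m$ disjoint blocks have total cost at least $z$ is at most $L_n^me^{-z}$.*

*Proof.* There are at most $L_n$ choices for a block's dose, start, length and sum. A fixed block of length $l$ has mean $x$ with probability at most $e^{-l\,\mathrm{kl}(x,p_k)}$. Fixed disjoint blocks are independent, so a union bound applies. ∎

## B. Proof of Lemma 1

Let $W_k=G_k^B$ be the total gain of dose $k$. Each patient changes it by less than $1$. After every step, all margins with respect to the current set are nonnegative. Just after dose $k$ flips, $|W_k|<1$.

**Error bound.** Let $p\in\mathcal P_D$, and suppose that the set after $n$ patients is not $B$. We construct at most $3K$ disjoint blocks of total cost at least $En-K\eta$. Lemma 3 then gives the bound.

Divide the trial into *epochs*. Each ends with a flip, except the last, which may be empty. The *pivot* of an epoch is the dose that flips. For the last epoch, choose a wrong corner of the final set as pivot. For a nonempty epoch with set $A$, let $H$ be the largest value of $\min_{k\in\partial A}c_k^AG_k^A$ just before one of its patients.

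Assign each dose $k$ with final gain $W_k>1$ to the epoch of its last patient. It is a right corner in that epoch, because its gain was positive just before that patient. It is not the pivot, because a pivot would finish with $W_k<1$. The allocation rule gives

$$W_k\le H/c_k^A+1.$$

Take an epoch with an assigned dose, and let $j$ be its pivot. When $H$ is attained, $G_j^A\ge H/c_j^A$. Choose a block of dose $j$ as follows.

- If $j$ is right, take its outcomes from that moment through its flip.
- If $j$ is wrong, take its outcomes after its previous flip, or from the start if there was none, up to that moment.

In both cases the block's gain is at most $1-H/c_j^A$. The block begins after the previous flip of $j$ and ends no later than its next flip. So blocks chosen for different epochs are disjoint.

At most $K$ blocks are chosen, and the remaining observed outcomes form at most $2K$ blocks. Apply (7) with $z=b_k^B$ to the chosen blocks and $z=a_k^B$ to the rest. The total cost is at least

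$$En-\sum_ka_k^BW_k+\beta\sum_{\text{chosen blocks}}\big(H/c_j^A-1\big).$$

By (3), the doses assigned to an epoch satisfy

$$\sum_ka_k^A/c_k^A\le(b_j^A-a_j^A)/c_j^A=\beta/c_j^A.$$

So the terms involving $H$ have a nonnegative sum. The total cost is therefore at least $En-\sum_k(a_k^B+\beta)\ge En-K\eta$.

**Limiting allocation.** Fix any scenario. Almost surely, the gain of the first $m$ outcomes at dose $k$ is $m|p_k-\theta|+o(m)$. Each dose therefore flips finitely often, and the current set is eventually a fixed $A$.

A corner of $A$ used infinitely often must be right, so its index $c_k^AG_k^A$ tends to infinity. It is used only when its index is smallest. Hence all corners are used infinitely often and are right, which forces $A=B$.

Compare two corners $k,j$ at the last use of $k$ before time $t$. Since $N_j$ is nondecreasing,

$$c_k^B|p_k-\theta|N_k(t)\le c_j^B|p_j-\theta|N_j(t)+o(t).$$

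Thus $N(t)/t\to\omega^c(p)$. This argument is unaffected if the indices are shifted by constants.

Finally, let $h$ be the common value of $c_k^B\omega_k^c|p_k-\theta|$ on $\partial B$. By (6), the bound $\lambda_E(p_j)\ge b_j^B|p_j-\theta|$, and (3),

$$F_E(p,\omega^c)\ge E-h\sum_{k\in\partial B}a_k^B/c_k^B+h\min_{j\in\partial B}b_j^B/c_j^B\ge E.\qquad∎$$

## C. Proof of Theorem 1

Fix $E\in(0,D)$ and a scenario $(r,q)$, whose law we write as $\mathbb P_r$. For $j\in\partial A(r)$, let $s$ be the sign of $r_j-\theta$, and put $v_j=|x_{-s}-\theta|>0$.

**Lemma 4.** *Fix $t\le n$, a corner $j\in\partial A(r)$ and $z\ge0$. Consider any design, which may know $n$. Let $\mathcal E$ be an event, determined by the first $t$ patients, on which the following hold at time $t$:*

- *(a) $N_k|\hat p_k-r_k|\le n^{2/3}$ for all $k$;*
- *(b) $\big|N_j|r_j-\theta|-(n-t)v_j\big|\le1$;*
- *(c) $\sum_kN_k\kappa(r_k)+N_j\lambda_E(r_j)\le Et+z$.*

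*Then $\mathrm{err}_n\ge\frac14\mathbb P_r(\mathcal E)\exp(-En-z-Cn^{2/3})$, where $C$ depends only on $K,\theta,D,E,r$.*

*Proof.* For $k\ne j$, set $p_k=p'_k=\min(r_k,\theta_-)$ if $k\in A(r)$, and $p_k=p'_k=\max(r_k,\theta_+)$ otherwise. Set $p_j=\theta_s$ and $p'_j=\theta_{-s}$. Since $j$ is a corner, both curves are monotone and belong to $\mathcal P_D$. Their safe sets differ, and $\mathrm{kl}(r_k,p_k)=\kappa(r_k)$ for $k\ne j$.

Realize the trial by drawing, at time $t$, a list of $n-t$ toxicity outcomes for dose $j$. Later patients at dose $j$ read from this list. Include the whole list in the sample space.

Let $\mathbb Q$ be the law under which the first $t$ patients follow $r$, the list is i.i.d. $\mathrm{Ber}(x_{-s})$, and later patients at other doses follow $p$. Efficacy follows $q$ under all the laws. Let $\mathcal E'$ be the part of $\mathcal E$ on which the sum of the list is within $n^{2/3}$ of $(n-t)x_{-s}$. Chebyshev's inequality gives $\mathbb Q(\mathcal E')\ge\mathbb P_r(\mathcal E)/2$.

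On $\mathcal E'$, use (a), the equality case of Lemma 2, (b) and (c), in that order:

$$\begin{aligned}
\log\frac{d\mathbb Q}{d\mathbb P_p}&=\sum_kN_k\,\mathrm{kl}(r_k,p_k)+(n-t)\,\mathrm{kl}(x_{-s},\theta_s)+O(n^{2/3})\\
&=\sum_kN_k\,\mathrm{kl}(r_k,p_k)+(n-t)(E+b_sv_j)+O(n^{2/3})\\
&=\sum_kN_k\kappa(r_k)+N_j\lambda_E(r_j)+E(n-t)+O(n^{2/3})\\
&\le En+z+O(n^{2/3}).
\end{aligned}$$

By (5), $\log(d\mathbb P_p/d\mathbb P_{p'})$ is $s\eta$ times the sum of $Y-\theta$ over the first $N_j$ outcomes of dose $j$ and the list. On $\mathcal E'$ this is $O(n^{2/3})$, by (a) and (b). So the same bound holds for $\log(d\mathbb Q/d\mathbb P_{p'})$.

Every recommendation is wrong for $p$ or for $p'$. Adding the two error probabilities on $\mathcal E'$ proves the lemma. ∎

Now let the design have exponent greater than $E$. Let $\mathcal B_t$ be the event that $F_E(r,N(t))\le Et$ and $N_k|\hat p_k-r_k|\le t^{2/3}$ for all $k$. On $\mathcal B_t$, let $j$ be a corner attaining the minimum in (1), and put

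$$n=t+\lceil N_j(t)|r_j-\theta|/v_j\rceil.$$

Partition $\mathcal B_t$ by the value of $(j,n)$, and apply Lemma 4 to each part with $z=0$. This gives

$$\mathbb P_r(\mathcal B_t)\le4K\sum_{n\ge t}\mathrm{err}_n\,e^{En+Cn^{2/3}},$$

which decays exponentially in $t$. By Hoeffding's inequality, the deviation condition in $\mathcal B_t$ fails with probability at most $2Kt\,e^{-2t^{1/3}}$. By Borel–Cantelli, almost surely $F_E(r,N(t))>Et$ for all large $t$. ∎

## D. Proof of Theorem 2

### D.1 The error bound

Fix $p\in\mathcal P_D$, and suppose that the recommendation at time $n$ is wrong. If a repair is in progress, let $\tau$ be the time at which its values were saved. Otherwise put $\tau=n$ and regard Stage 1 as empty. In both cases, $\Phi_\tau\ge(E-2\varepsilon)\tau$.

In this subsection $N_k,\hat p_k,A,g_k,y_k$ refer to time $\tau$. Abbreviate $a_k=a_k^A$, $b_k=b_k^A$, $\rho_k=a_k/b_k$ and $\kappa_k=\kappa(\hat p_k)$. Suppose that Stage 1 has treated $m_k$ patients at dose $k$, with $m=\sum_km_k$. Its margins satisfy $u_k\ge-g_k-1$.

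Put $y=\min_{k\in\partial A}y_k$. Let $H\ge y$ be the largest value of $\min_{k\in\partial A}(y_k+b_ku_k)$ during Stage 1, including its start.

**Claim.** *The outcomes up to time $\tau$ and those of Stage 1 form at most $2K+1$ blocks with total cost at least $\Phi_\tau+Em-K\eta$.*

Choose a special corner $j$. If $A\ne B$, take a wrong corner. If $A=B$, the error implies that Stage 1 has ended, and we take a corner with $g_j+u_j\le0$.

Each dose has one *old* block, consisting of its outcomes up to time $\tau$, with cost at least $N_k\kappa_k$. For a wrong corner, (5) improves this to

$$\text{old cost}\ \ge\ N_k\kappa_k+y_k+(\eta-b_k)g_k.\tag{8}$$

For a wrong corner we also have $a_k^B=\eta-b_k$ and $b_k^B=\eta-a_k$.

*Corners $k\ne j$.* Use one block for the Stage 1 outcomes. If $k$ is right, the allocation rule gives $b_ku_k\le H-y+b_k$, and we apply (7) with $z=a_k$. If $k$ is wrong, the block has gain $-u_k\le g_k+1$, and we apply (7) with $z=\eta-b_k$ and add (8). In either case the two blocks of $k$ cost at least

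$$N_k\kappa_k+Em_k-\rho_k(H-y)-\eta.\tag{9}$$

*The corner $j$.* Split its Stage 1 outcomes at a moment when $H$ is attained. Let $u^*$ be its Stage 1 margin at that moment, so that $y_j+b_ju^*\ge H$.

If $j$ is wrong, the two blocks have gains $-u^*$ and $u^*-u_j\le u^*+g_j+1$. Apply (7) with $z=\eta-a_j$ and $z=\eta-b_j$ respectively, and add (8).

If $j$ is right, let $s$ be the sign of $p_j-\theta$. Since $g_j+u_j\le0$, the pooled mean $x$ of its three blocks, when they are not all empty, satisfies $s(x-\theta)\le0$. The function $\mathrm{kl}(\cdot,p_j)-\mathrm{kl}(\cdot,\theta_s)$ is affine and is nonnegative at $x$. So replacing $p_j$ by $\theta_s$ does not increase the total cost of these blocks. After the replacement, the old block costs exactly $N_j\kappa_j+y_j-b_jg_j$. The other two have gains $u^*$ and $u_j-u^*\le-g_j-u^*$. Apply (7) to them with $z=a_j$ and $z=b_j$ respectively.

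In both cases, the three blocks cost at least

$$N_j\kappa_j+Em_j+y_j+(b_j-a_j)u^*-\eta.$$

Using $b_ju^*\ge H-y_j$ and $y_j\ge y$, this is at least

$$N_j\kappa_j+Em_j+H-\rho_j(H-y)-\eta.\tag{10}$$

Add (9), (10) and the old costs of the non-corners. By (2), $\sum_{k\in\partial A}\rho_k\le1$. The sum is therefore at least $\sum_kN_k\kappa_k+y+Em-K\eta$, which proves the claim.

If Stage 2 has begun, it has treated $m'=n-\tau-1-m$ patients and its current set is wrong. The weights $c=b$ satisfy (3), so Section B supplies at most $3K$ further blocks of total cost at least $Em'-K\eta$.

An error thus implies that at most $6K$ disjoint blocks have total cost at least $(E-2\varepsilon)n-D-2K\eta$. The term $D$ accounts for patient $\tau+1$, whose outcome we did not use. Lemma 3 gives the bound.

### D.2 Finitely many repair patients

Fix a scenario, and work on the event that every outcome sequence obeys the strong law. We first show that

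$$\Phi_t=F_E(p,N(t))+o(t).\tag{11}$$

For any continuous $f$ on $[0,1]$, we have $N_kf(\hat p_k)=N_kf(p_k)+o(t)$. This proves (11) at times when $\hat A_t=B$.

At other times, the definition of $\hat A_t$ gives $\sum_{k\in\hat A_t\triangle B}G_k^B\le0$. Each $G_k^B$ is bounded below and tends to infinity with $N_k$. So every dose in $\hat A_t\triangle B$ has $N_k(t)=O(1)$. This set contains a corner of $\hat A_t$ and a corner of $B$. Hence both minimum terms are $O(1)$, and (11) holds again.

Every repair ends. Otherwise it stays in one stage forever, and the limiting allocation argument of Section B gives $N(t)/t\to\omega^b(p)$. Since $F_E(p,\omega^b(p))\ge E$, (11) shows that the exit condition is eventually met.

The base design therefore receives infinitely many patients, and its own trajectory has the same law as when it runs alone. Suppose it is $E$-sufficient. If a repair ends at time $\tau$ and the next begins at time $t$, only the base design acts between them. Superadditivity and (11) give

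$$\Phi_t\ge\Phi_\tau+E(t-\tau)-o(t)\ge(E-\varepsilon)t-o(t).$$

For large $\tau$, this contradicts $\Phi_t<(E-2\varepsilon)t$. So there are finitely many repairs. ∎

## E. Proof of Theorem 3

Let $V^*$ denote the right side of the formula.

**Step 1: $V^*\le\bar E$.** Take $E\in(\bar E,D)$ and a down-set $A$ violating (2). Let $r$ equal $x_-$ on $\partial^-A$, $x_+$ on $\partial^+A$, $\theta_-$ on the rest of $A$, and $\theta_+$ elsewhere. This curve is monotone.

For an allocation $\omega$, put $g_k=\omega_k|r_k-\theta|$ and $y=\min_{k\in\partial A}b_k^Ag_k$. By (6),

$$F_E(r,\omega)=\sum_{k\in\partial A}(E\omega_k-a_k^Ag_k)+y.$$

If $y>0$, this is less than $E$, because $\sum_{k\in\partial A}a_k^Ag_k\ge y\sum_{k\in\partial A}a_k^A/b_k^A>y$. If $y=0$, it is less than $E$ because $\kappa(x_\pm)<E$. Hence $V(r,\omega)<E$ for every $\omega$, and $V^*\le\bar E$.

If all allocations are allowed, Lemma 1 with $E=\bar E$ and $c=b$ gives $V^*=\bar E$.

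**Step 2: upper bound.** Suppose a complying design has exponent greater than $V^*$. Since $V^*<D$, we can choose $E<D$ strictly between the two. By Theorem 1, in every scenario, almost surely each limit point $\omega$ of $N(t)/t$ has $F_E(p,\omega)\ge E$. By compliance, it lies in $\Omega(p,q)$. Thus $V^*\ge E$, a contradiction.

**Step 3: lower bound.** The sets

$$\Omega'(p,q)=\{\omega\in\Omega(p,q):F_{V^*}(p,\omega)\ge V^*\}$$

are nonempty and convex, and their graph is closed.

Define a base design as follows. Before patient $t$, choose a scenario whose distance from the empirical means is within $1/t$ of the infimum. Choose $\omega_t$ in its set $\Omega'$. Draw the dose uniformly with probability $t^{-1/2}$, and from $\omega_t$ otherwise.

Almost surely, every dose is used infinitely often, so the chosen scenarios converge to the truth. The closed graph gives $\mathrm{dist}(\omega_t,\Omega'(p,q))\to0$. The martingale strong law gives

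$$N(t)-N(s)=\sum_{s<i\le t}\omega_i+o(t)\quad\text{uniformly in }s\le t.$$

By convexity of $\Omega'(p,q)$, this design complies and is $V^*$-sufficient.

If $V^*=0$, we are done. Otherwise apply Guard with $E=V^*$, which Step 1 permits. By Theorem 2, the resulting design complies and has exponent at least $V^*-2\varepsilon$. Let $\varepsilon\to0$. ∎

## F. Proof of Theorem 4

The left side of (4) increases from zero, the right side decreases from $\eta$, and the left is larger at $E=D$. So the solution is unique. Set $E=E_\gamma$.

**Upper bound.** Choose $w$ pairwise incomparable doses, none of them the lowest dose. This is possible because $K\ge2$. Let $A^\circ$ consist of the doses that are not at or above any of them. Then $A^\circ$ is a nonempty down-set with $|\partial^+A^\circ|=w$.

Let $r=x_-$ on $A^\circ$ and $r=x_+$ elsewhere. For a nonnegative vector $N$ with sum $t$, put

$$U_-=\sum_{k\in A^\circ}N_k(\theta-x_-),\qquad U_+=\sum_{k\notin A^\circ}N_k(x_+-\theta).$$

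By (6) and (4),

$$\begin{aligned}\sum_kN_k\kappa(r_k)+\min_{j\in\partial^+A^\circ}N_j\lambda_E(r_j)&\le Et-a_-U_--a_+U_++\frac{b_+}{w}U_+\\&=Et+\frac{a_-}{\gamma}\sum_kN_kh_\gamma(r_k).\end{aligned}\tag{12}$$

Every permitted allocation therefore has $V(r,\omega)\le E$. Theorem 3 gives $E^*\le E_\gamma$.

**Part 1.** We first check that $b_+\le b_-$. For $0<u<\theta\le1/2$,

$$\mathrm{kl}(\theta,\theta\pm u)=\int_0^u\frac{v\,dv}{(\theta\pm v)(1-\theta\mp v)},$$

and the denominator is at least as large for the upper sign. So $\theta-x_-\le x_+-\theta$ at every exponent. Since $a_\pm(0)=0$ and $da_\pm/dE=1/|x_\pm-\theta|$, we get $a_+\le a_-$. Adding $\beta$ gives $b_+\le b_-$.

Write $d_\pm=|\partial^\pm A|\le w$. The left side of (3) is at most

$$d_+a_++\max(d_-,d_+/\gamma)\,a_-\le w(a_++a_-/\gamma)=b_+.$$

The right side is at least $b_+$, because $\mu_A\ge1$. Lemma 1 gives exponent at least $E_\gamma$.

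In the limiting allocation, $\omega_k|p_k-\theta|$ equals some $h$ on $\partial^+B$ and $\mu_Bh$ on $\partial^-B$. For $B\ne\emptyset$, with $d_\pm=|\partial^\pm B|$, we obtain

$$\sum_k\omega_kh_\gamma(p_k)=h(d_+-\gamma d_-\mu_B)\le0.$$

So the design complies.

**Part 2.** Let $R\ge0$ be the largest value of minus the gain over all blocks. If $\xi$ is the gain of one outcome, then $\mathbb Ee^{-\eta\xi}\le1$. Indeed, equality holds at $p_k=\theta_\pm$ by (5), and the expectation decreases as $p_k$ moves away from $\theta$. Apply Ville's inequality to each dose and each starting position. With probability at least $1-\delta$,

$$R\le\log(Kn/\delta)/\eta.$$

At time $t$, we have $\sum_{s\le t}(Y_s-\theta)=\sum_{k\notin B}W_k-\sum_{k\in B}W_k$, and every $W_k\ge-R$. Let $W^*$ be the largest gain of an unsafe dose. If there is no unsafe dose, or if $W^*\le R+1$, the sum is at most $K(R+1)$.

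Otherwise, consider any unsafe $k$ with $W_k>R+1$. Just before its last patient it lay outside the current set, with weight $1$ and margin at least $W_k-1>R$. All weights are at most $1$, so every corner then had margin greater than $R$. A wrong corner has margin at most $R$. Hence the current set was $B$, and $k\in\partial^+B$.

Apply this to a dose attaining $W^*$. Each $j\in\partial^-B$ then had gain at least $\mu_B(W^*-1)$, and has lost at most $R$ since. Therefore

$$\sum_{k\notin B}W_k\le d_+(W^*-1)+(K-|B|)(R+1),$$

$$\sum_{k\in B}W_k\ge d_-\mu_B(W^*-1)-|B|R.$$

Since $d_-\mu_B\ge d_+$, the difference is at most $K(R+1)$.

**Part 3.** Run the $n$-patient design under the curve $r$ above. There are numbers $z_n=o(n)$ such that, with probability at least $1/2$ for large $n$, two conditions hold for all $t\le n$. First, the last term of (12), evaluated at $N(t)$, is at most $z_n$. Second, condition (a) of Lemma 4 holds.

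Let $\tau$ be the first $t$ at which

$$\min_{j\in\partial^+A^\circ}N_j(t)(x_+-\theta)-(n-t)(\theta-x_-)\ge0.$$

This expression is negative at $0$, is nonnegative at $n$, and increases by at most $1$ per patient. So condition (b) holds at $\tau$ for a minimizing corner $j$. On the event above, (12) gives condition (c) with $z=z_n$.

There are at most $Kn$ pairs $(\tau,j)$. For some fixed pair, (a), (b) and (c) therefore hold together with probability at least $1/(2Kn)$. Lemma 4 gives $\mathrm{err}_n\ge e^{-En-o(n)}$. ∎

## G. Proof of Theorem 5

**Upper bound.** Section E gives $E^*\le\bar E$. For $e\in(0,D)$, let $r=\theta_-$ on $A^\circ$ and $r=x_+(e)$ elsewhere. For a permitted allocation, put $U=\sum_{k\notin A^\circ}\omega_k(x_+(e)-\theta)$. By (6),

$$F_E(r,\omega)\le\alpha e+\big(b_+(E)/w-a_+(e)\big)U.$$

If $E^\alpha<\alpha D$, take $E=E^\alpha$ and $e=E/\alpha$. The bracket vanishes, so $V(r,\omega)\le E^\alpha$. If $E^\alpha=\alpha D$, the display gives $V(r,\omega)\le\alpha D+\eta(x_+(e)-\theta)$, and we let $e\to D$.

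**Lower bound.** Let $E=\min\{\bar E,E^\alpha\}$ and fix a scenario. If $\omega^b(p)$ is permitted, it has value at least $E$ by Lemma 1.

Otherwise, both $\partial^-B$ and $\partial^+B$ are nonempty. Scale down the mass on $\partial^+B$ to $\alpha$, and scale up the mass on $\partial^-B$ to $1-\alpha$. Let $h$ be the new common value of $\omega_k|p_k-\theta|$ on $\partial^+B$. The minimum in (1) is at least $b_+(E)h$. Apply (6) with exponent $E/\alpha$ on $\partial^+B$, and use $\kappa\ge0$ elsewhere:

$$F_E(p,\omega)\ge E+\big(b_+(E)-w\,a_+(E/\alpha)\big)h\ge E.$$

Theorem 3 completes the proof of the formula. For $w=1$, we always have $a_+(E/\alpha)\le\ell(\theta_+)-\ell(\theta)\le b_+(E)$, so $E^\alpha=\alpha D$. ∎

## H. Proof of Corollary 1

The upper bound follows from Theorems 4 and 5.

For the lower bound, put $E=\min\{\alpha D,E_\gamma\}$ and repeat the construction of Section G, starting from $\omega^c(p)$ with the weights of Theorem 4. These weights satisfy (3) at $E$. After any rescaling, the minimum in (1) is still at least $b_+h$, because $\mu_Bb_-\ge b_+$. Moving mass to the safe corner preserves the average toxicity requirement. The allocation uses only the MTD and the next dose, whose efficacies are at least $q^*$. So all three requirements hold.

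The regret is at most the expected number of patients treated outside $\partial B$. Let $W_k[m]$ be the gain of the first $m$ outcomes at dose $k$, and put $Z=\max_k\sup_{m\ge0}(-W_k[m])$. The curve $p$ lies in $\mathcal P_{D'}$ for some $D'>0$, so Ville's inequality shows that $Z$ has an exponential tail.

Whenever a dose $k\notin\partial B$ is used, the current set has a wrong corner, whose margin is at most $Z$. The weights lie in $[\gamma,1]$, so $W_k\le Z/\gamma$ at that moment. With $\Delta_k=|p_k-\theta|$, it follows that

$$\mathbb EN_k(\infty)\le\sum_{m\ge0}\Big(\mathbb P\big(W_k[m]\le m\Delta_k/2\big)+\mathbb P\big(Z\ge\gamma m\Delta_k/2\big)\Big)<\infty.\qquad∎$$

## I. Proof of Theorem 6

Replace each dose by two *cells*, one for toxicity and one for efficacy. Order the $2K$ cells as two disjoint chains. The target $(A(p),A'(q))$ is then a single down-set. Each cell has its own independent outcome sequence and the constants belonging to its threshold. The expression in Section 4 is (1) for this ordered set, with both cells of dose $k$ given mass $\omega_k$.

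A base patient adds one outcome to each cell of the assigned dose. A repair chooses a cell, assigns its dose, and records only that cell's outcome. Time still counts patients.

Sections A–D do not use a lowest element. They apply (5)–(7) and the relations among $a,b,\beta,\eta$ to one cell at a time. About counts, they use only that $N_k(t)\le t$ and that each repair patient contributes one recorded outcome. They therefore apply to cells, with different constants in the prefactors. Steps 2 and 3 of Section E then apply as well.

It remains to check Step 1, which uses that the masses on the corners sum to at most $1$. The sum in (2) is largest for any down-set with two corners in each chain. Since $K\ge4$, we may take efficacy corners at doses $1,2$ and toxicity corners at doses $3,4$. These four cells belong to distinct doses, so their masses sum to at most $1$, and Step 1 applies. ∎
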